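# Lower Bounds on the Number of Generic Specifications for Rank-Constrained Feasibility via Finitely Many Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ashraphijuo, Madani and Lavaei showed that, given more than $k(2n-k)$ generic linear specifications, finitely many semidefinite programs with fixed linear objectives recover all $n\times n$ positive semidefinite matrices of rank $k$. This is about twice the number of unknowns. We study how far the count can be lowered when $n>2k$. For even $n$ and $k$, we prove that almost every system of at most $\frac32k(n-k+1)-2$ specifications admits no such finite family: every finite family misses an open set of matrices, even if it is tailored to the system. A bound of $(k+\lfloor k/2\rfloor)n-O(k^2)$ holds for all $k\ge2$. The proof combines an exact criterion for generic systems with a computation of Pontryagin classes. We also show that the least count that suffices for almost every system is exactly $k(2n-2k+1)$. For Gaussian systems with $k=o(n/\log n)$, removing one specification at this count lowers the probability that a finite family exists from $1$ to $O(k/n)$.**

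## I. Introduction

Suppose that a positive semidefinite (PSD) matrix $X$ of order $n$ and rank $k$ is known only through the specifications

$$\langle M_r,X\rangle=y_r,\qquad r=1,\dots,m, \tag{1}$$

where $M_1,\dots,M_m$ are given symmetric matrices. One may look for $X$ by minimizing a linear function over the PSD solutions of (1), which is a semidefinite program (SDP). Ashraphijuo, Madani and Lavaei [1] proved that if $m>k(2n-k)$ and the $M_r$ are generic, then there is a finite list of objectives such that every $X$ is found by one of them. Their local result needs only

$$d=nk-k(k-1)/2$$

specifications, which is the number of unknowns. This paper asks whether the gap between the two counts is necessary.

Local exactness of SDP relaxations is studied in [2], [3]. Molybog and Lavaei [4] bound the number of relaxations that suffice for a generic instance of (1). The systems for which positivity alone determines every $X$ of rank at most $k$ are characterized in [5]. For one finite family that must serve all right-hand sides, we know of no earlier lower bound beyond $m\ge d$.

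More is known about injectivity of the map $X\mapsto y$. Xu [6] showed that $k(2n-2k+1)$ generic specifications make it injective. Topological lower bounds for injective measurements appear in [7], [8]. In complex phase retrieval, Vinzant [9] found an injective system with one measurement fewer than the generic count, and Li [10] constructed open sets of non-injective systems at that count.

Lower bounds for injectivity do not by themselves apply to our problem, because different programs may return different solutions of (1). For example, the $n$ diagonal entries are far from determining a rank-one matrix, yet finitely many SDPs recover all rank-one matrices from them (Section V). We identify the obstruction that does apply, and show that it is present in almost every system well above the count $d$.

Two of our tools come from elsewhere. That Pontryagin classes detect points of corank two is classical in singularity theory [11]. Second moments were used to find zeros of random polynomial systems in [12].

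### A. Notations

The space of real symmetric $n\times n$ matrices is $\mathbb S_n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Euclidean and operator norms are written $\|\cdot\|$. The PSD matrices of rank $k$ form the manifold $\mathcal S^+_{n,k}$, and the $k$-dimensional subspaces of $\mathbb R^n$ form the Grassmannian $\mathcal G_{n,k}$. The restriction of the quadratic form $Z$ to a subspace $E$ is $Z|_E$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $k\ge1$ and $n>2k$.

## II. Problem Statement and Preliminaries

A *system* is a tuple $(M_1,\dots,M_m)\in\mathbb S_n^m$. It defines the linear map $\mathcal F(Z)=(\langle M_r,Z\rangle)_{r=1}^m$, whose kernel is denoted by $\mathcal K$. For $N\in\mathbb S_n$ and $X\in\mathcal S^+_{n,k}$, consider

$$\underset{X'\in\mathbb S_n}{\text{minimize}}\ \ \langle N,X'\rangle\quad\text{subject to}\quad \mathcal F(X')=\mathcal F(X),\quad X'\succeq0. \tag{2}$$

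**Definition 1:** The objective $N$ *recovers* $X$ if $X$ is the unique solution of (2). A *complete family* is a finite set of objectives such that each $X\in\mathcal S^+_{n,k}$ is recovered by one of them. A family *misses* the matrices that none of its members recovers.

The objectives may depend on the system in any way, and their number is not limited. They may not depend on $y$.

**Definition 2:** A statement holds for *generic* systems if it holds outside a proper algebraic subset of $\mathbb S_n^m$. It then holds on an open dense set of full measure.

For $U\in\mathcal G_{n,k}$, let

$$T_U=\{Z\in\mathbb S_n: Z|_{U^\perp}=0\},\qquad \mathcal C_U=\{Z\in\mathcal K: Z|_{U^\perp}\succeq0\}.$$

If the columns of $V$ are a basis of $U$, then $T_U=\{VY^T+YV^T:Y\in\mathbb R^{n\times k}\}$. This space has dimension $d$, and it is the tangent space of $\mathcal S^+_{n,k}$ at every $X$ with range $U$. For such an $X$, every feasible point $X'$ of (2) satisfies $X'-X\in\mathcal C_U$.

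We call $U$ *singular* if $\mathcal K\cap T_U\neq\{0\}$. We call it *strictly feasible* if $W|_{U^\perp}\succ0$ for some $W\in\mathcal K$. In that case, a Schur complement shows that $X+\epsilon W\succ0$ for all small $\epsilon>0$.

**Definition 3:** A system is *obstructed* if at least one of the following holds.

- (O1) There are $U\in\mathcal G_{n,k}$ and linearly independent $Z,W\in\mathcal K$ with $Z|_{U^\perp}=0$ and $W|_{U^\perp}\succeq0$.
- (O2) $\mathcal K$ contains a nonzero matrix of rank at most $k$.

Finally, put $a=\lfloor k/2\rfloor$ and $b=\lfloor (n-k)/2\rfloor$, and define

$$m_\circ=d+2a(b-a+1)-2,\qquad m_\star=k(2n-2k+1). \tag{3}$$

Thus $m_\circ=(k+\lfloor k/2\rfloor)n-O(k^2)$, and $m_\circ=\frac32k(n-k+1)-2$ when $n$ and $k$ are even. The number $m_\star$ is the dimension of the variety of symmetric matrices of rank at most $2k$.

## III. Main Results

The first theorem decides which generic systems have a complete family.

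**Theorem 1:**

(a) The unobstructed systems form an open set, and each of them has a complete family.

(b) A generic system has a complete family if and only if it is unobstructed.

(c) Let $m\le m_\star-2$. If a generic system satisfies (O1), then every finite family misses a nonempty open subset of $\mathcal S^+_{n,k}$.

*Proof:* See Section IV-A. ∎

The next theorem is the main lower bound.

**Theorem 2:** Assume either that $k\ge2$ and $m\le m_\circ$, or that $k=1$, $n=2^j+2$ with $j\ge2$, and $m\le\frac32n-3$. Then every system is obstructed. For a generic system, every finite family misses a nonempty open subset of $\mathcal S^+_{n,k}$.

*Proof:* See Section IV-B. ∎

In this range, a system drawn from any distribution with a density almost surely has no complete family. This includes an arbitrarily small Gaussian perturbation of any designed system. The failure is not caused by ambiguous data, since for a generic system with $m>d$, almost every $X$ is the only rank-$k$ PSD solution of (1).

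We next determine the best possible count in the theorem of [1].

**Theorem 3:**

(a) Generic systems have a complete family if and only if $m\ge m_\star$.

(b) There are absolute constants $c_0,C>0$ with the following property. Let $k\le c_0n/\log n$ and $m\le m_\star-1$, and let $M_1,\dots,M_m$ be independent standard Gaussian vectors of the Euclidean space $\mathbb S_n$. With probability at least $1-Ck/n$, there is no complete family. If $m\le m_\star-2$, then with the same probability every finite family misses a nonempty open set.

*Proof:* See Section IV-C. ∎

The count in [1] can therefore be lowered by exactly $k^2-k+1$. Our last theorem shows that Theorem 2 cannot in general be extended to all $m<m_\star$.

**Theorem 4:** Let $n$ be even and

$$m=\binom{n+1}2-\left\lfloor\frac{(n-k)(n-2k)}4\right\rfloor-1.$$

Then there is a nonempty open set of systems that have complete families. When $k=2n/5$, this count equals $m_\star-n^2/100+n/10-1$.

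*Proof:* See Section IV-D. ∎

## IV. Proofs

### A. The criterion

**Lemma 1:** Let $U$ be strictly feasible, and let $Z\in\mathcal K\cap T_U$ be nonzero.

(i) If $\langle N,Z\rangle\ne0$, then $N$ recovers no matrix whose range is sufficiently close to $U$.

(ii) The system has no complete family.

*Proof:* (i) Take $W\in\mathcal K$ with $W|_{U^\perp}\succ0$. Adding a multiple of $Z$ does not change this restriction, so we may assume $\langle N,W\rangle<0$. If the range of $X$ is close to $U$, then $W$ is positive definite on its orthogonal complement. For small $\epsilon>0$, the matrix $X+\epsilon W$ is then feasible and has a smaller objective value than $X$.

(ii) Write $Z=VY^T+YV^T$, where the columns of $V$ are a basis of $U$. Put $X_t=(V+tY)(V+tY)^T$. For small $t$ this matrix has rank $k$, and its range tends to $U$ as $t\to0$. If a complete family existed, one member $N$ would recover $X_t$ along a sequence $t\downarrow0$. The matrix $X_{-t}=X_t-2tZ$ is another feasible point, so $\langle N,Z\rangle<0$. This contradicts (i). ∎

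*Proof of Theorem 1:* (a) In (O1) we may take $Z$ and $W$ orthonormal, and in (O2) we may take a matrix of unit norm. By compactness, both conditions define closed sets of systems.

Fix an unobstructed system and $U_0\in\mathcal G_{n,k}$. We find at most two objectives that together recover all matrices with range near $U_0$. Compactness of $\mathcal G_{n,k}$ then gives a complete family, as in [1]. Note that the set $\{(U,Z):Z\in\mathcal C_U,\ \|Z\|_F=1\}$ is compact.

Suppose first that the closed convex cone $\mathcal C_{U_0}$ contains no line. Then some functional $\langle N,\cdot\rangle$ is positive on $\mathcal C_{U_0}\setminus\{0\}$. By compactness, it is positive on $\mathcal C_U\setminus\{0\}$ for all $U$ near $U_0$. Hence $N$ recovers all matrices with such ranges.

Otherwise, since (O1) fails, $\mathcal C_{U_0}$ is a line $\mathbb RZ_0$. By compactness, $\mathcal C_U\cap Z_0^\perp=\{0\}$ for all $U$ near $U_0$. Suppose that $X$ has such a range $U$ and is recovered by neither $Z_0$ nor $-Z_0$. Then there are feasible points $X',X''\ne X$ with

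$$\langle Z_0,X'-X\rangle<0<\langle Z_0,X''-X\rangle .$$

A convex combination of $X'-X$ and $X''-X$ with positive weights lies in $\mathcal C_U\cap Z_0^\perp$, so it is zero. Thus $X$ is a convex combination, with positive weights, of the PSD matrices $X'$ and $X''$. Their ranges must lie in $U$, so $X'-X$ satisfies (O2). This is a contradiction.

(b) Suppose (O2) holds with a matrix $Z$. Choose $X\in\mathcal S^+_{n,k}$ whose range contains that of $Z$. Both $X\pm\epsilon Z$ are feasible for small $\epsilon$, so no objective recovers $X$.

Let $\mathcal B$ be the set of systems that have a strictly feasible $U$ for which $\mathcal K\cap T_U$ contains a matrix of rank $2k$. It is semialgebraic, by the Tarski–Seidenberg theorem. By Lemma 1, none of its members has a complete family.

Every system satisfying (O1) lies in the closure of $\mathcal B$. To see this, replace $Z$ by a nearby $Z'\in T_U$ of rank $2k$, and replace $W$ by $W'=W+\epsilon I$. Then project each $M_r$ onto $\{Z',W'\}^\perp$. The new system lies in $\mathcal B$. Because $Z$ and $W$ are independent, it tends to the original system as $(Z',W')\to(Z,W)$.

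A nonempty semialgebraic set satisfies $\dim(\overline{\mathcal B}\setminus\mathcal B)<\dim\mathcal B$ [13, Prop. 2.8.13]. Hence $\overline{\mathcal B}\setminus\mathcal B$ lies in a proper algebraic subset, and a generic system satisfying (O1) belongs to $\mathcal B$.

(c) Let $\mathcal R$ be the manifold of real symmetric matrices of rank $2k$. Let $\Sigma$ be the variety of matrices of rank at most $2k$ in $\mathcal K\otimes\mathbb C$. A generic system has two further properties.

First, by Sard's theorem, $\mathcal K$ meets $\mathcal R$ transversally. So $\mathcal K\cap\mathcal R$ is empty or a manifold of dimension $m_\star-m$.

Second, $\Sigma$ is irreducible of dimension $m_\star-m$ and spans $\mathcal K\otimes\mathbb C$. Indeed, if an irreducible projective variety of dimension at least two spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane [14, Prop. 18.10]. Apply this $m\le m_\star-2$ times to the complex symmetric matrices of rank at most $2k$, which have projective dimension $m_\star-1$.

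By the proof of (b), we may assume that the system lies in $\mathcal B$, with witnesses $U$ and $Z=VY^T+YV^T$. The map $(V,Y)\mapsto VY^T+YV^T$ is a submersion into $\mathcal R$ at this point. Hence $Z$ has a neighborhood $\mathcal O$ in $\mathcal K\cap\mathcal R$ such that each of its members lies in $T_{U'}$ for some strictly feasible $U'$. The set $\mathcal O$ consists of real points and has real dimension $\dim_{\mathbb C}\Sigma$, so it is Zariski dense in $\Sigma$.

Now consider a finite family. An objective orthogonal to $\mathcal K$ is constant on feasible sets, so it recovers no matrix with a strictly feasible range. Each remaining objective defines a linear form that does not vanish identically on $\Sigma$. By irreducibility, some $Z'\in\mathcal O$ makes all these forms nonzero. Lemma 1(i) shows that the family misses every matrix whose range is near the corresponding $U'$. ∎

### B. The topological bound

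We show that every system in the range of Theorem 2 has a point of corank at least two. The following lemma provides the nonvanishing statement that this requires.

**Lemma 2:** Let $1\le a\le b$ and $\nu\ge a+b$ be integers. In the ring of symmetric polynomials in $t_1,\dots,t_a$ over $\mathbb Q$, let $\mathcal J$ be the ideal generated by the complete homogeneous polynomials $h_j$ with $j>b$. Put

$$g=\prod_{i<j}\bigl(1-2t_i-2t_j+(t_i-t_j)^2\bigr),\qquad \sigma=g\prod_{i}(1-t_i)^{-\nu}. \tag{4}$$

Then some homogeneous component of the power series $\sigma$, of degree at least $a(b-a+1)$, does not belong to $\mathcal J$.

*Proof:* Let $e=a+b$ and $\Delta=\prod_{i<j}(t_i-t_j)$. Let $\mathcal I(f)$ be the coefficient of $(t_1\cdots t_a)^{e-1}$ in $\Delta^2f$. It depends only on the component of $f$ of degree $ab$.

The product $\Delta h_j$ is the alternant with exponents $(j+a-1,a-2,\dots,0)$. For $j>b$, each of its monomials has an exponent of at least $e$. Hence $\mathcal I$ vanishes on $\mathcal J$. It therefore suffices to find a symmetric polynomial $\phi$ with

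$$\deg\phi\le a(a-1),\qquad \mathcal I(\sigma\phi)\ne0. \tag{5}$$

For a polynomial $f$ in one variable, let $\lambda(f)$ be the coefficient of $t^{e-1}$ in $f(t)(1-t)^{-\nu}$. Then $\lambda(t^j)=h_{e-1-j}(1,\dots,1)$, with $\nu$ arguments. Let $1\le q\le e$. By the Jacobi–Trudi formula, the determinant

$$\det\bigl[\lambda(t^{i+j})\bigr]_{0\le i,j<q}$$

equals, up to sign, the Schur polynomial of the rectangle with $q$ rows and $e-q$ columns, evaluated at $\nu$ ones. This value is positive because $q\le\nu$. Consequently there are monic polynomials $\pi_0,\dots,\pi_{e-1}$, with $\deg\pi_j=j$, such that

$$\lambda(t^i\pi_j)=0\quad(i<j),\qquad \lambda(t^j\pi_j)\ne0. \tag{6}$$

Let $\Lambda$ be the functional that applies $\lambda$ in each of the $a$ variables. Then $\mathcal I(\sigma\phi)=\Lambda(\Delta^2g\phi)$.

The coefficient of $(t_1\cdots t_a)^{2a-2}$ in $\Delta^4$ is the mean of $|\Delta|^4$ on the unit torus, so it is positive. Hence $\Delta^3$ contains a monomial $t^\alpha$ with all $\alpha_i\le2a-2\le e-1$. Put $\psi=\prod_i\pi_{\alpha_i}(t_i)$.

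The component of highest degree in $\Delta g$ is $\Delta^3$. So every monomial $t^\beta\neq t^\alpha$ of $\Delta g$ has $\beta_i<\alpha_i$ for some $i$. By (6), only $t^\alpha$ contributes to $\Lambda(\Delta g\psi)$, and this number is nonzero.

Since $\Delta g$ is antisymmetric, replacing $\psi$ by its antisymmetric part does not change that number. The antisymmetric part has the form $\Delta\phi$, where $\phi$ is symmetric and $\deg\phi\le\deg\Delta^3-\deg\Delta=a(a-1)$. This proves (5). ∎

**Lemma 3:** Under the assumptions of Theorem 2, every system has a $U\in\mathcal G_{n,k}$ with $\dim(\mathcal K\cap T_U)\ge2$.

*Proof:* Let $k\ge2$, and suppose that there is no such $U$. The spaces $T_U\otimes\mathbb C$ form a complex vector bundle $T$ of rank $d$ over $\mathcal G_{n,k}$. On its bundle of lines $\mathbb P(T)$, the map

$$Z\mapsto\bigl(\mathcal F(Z),\operatorname{tr}Z^2\bigr)$$

defines a section of $\mathcal O(1)^{\oplus m}\oplus\mathcal O(2)$. At a zero $Z=Z_1+\mathrm iZ_2$, the real matrices $Z_1,Z_2\in\mathcal K\cap T_U$ would be orthogonal and of equal positive norm. So the section has no zero.

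Its top Chern class $2\zeta^{m+1}$ therefore vanishes, where $\zeta=c_1(\mathcal O(1))$. Integration along the fibers sends $\zeta^{d-1+j}$ to the Segre class $s_j(T)$, where $s(T)=c(T)^{-1}$. In rational cohomology we obtain

$$s_j(T)=0\qquad\text{for all } j\ge m-d+2. \tag{7}$$

We now compute $s(T)$. Let $\mathcal U$ be the complexification of the tautological bundle. Its Chern roots are $\pm x_1,\dots,\pm x_a$, together with $0$ if $k$ is odd. The Pontryagin classes of the tautological bundle are the elementary symmetric polynomials in $t_i=x_i^2$.

We use the known structure of $H^*(\mathcal G_{n,k};\mathbb Q)$; see, e.g., [15]. The Pontryagin classes $p_i$ of the tautological bundle and $\bar p_j$ of its complement generate the subring

$$\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/(p\,\bar p=1),$$

where $p$ and $\bar p$ are the total classes. Eliminating the $\bar p_j$ identifies this subring with the symmetric polynomials in $t_1,\dots,t_a$ modulo $\mathcal J$.

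The map $u\otimes v\mapsto uv^T+vu^T$ gives an exact sequence

$$0\to\textstyle\bigwedge^2\mathcal U\to\mathcal U\otimes\mathbb C^n\to T\to0,$$

so $s(T)=c(\bigwedge^2\mathcal U)\,c(\mathcal U)^{-n}$. Here $c(\mathcal U)=\prod_i(1-t_i)$. The roots $\pm x_i\pm x_j$, $i<j$, of $\bigwedge^2\mathcal U$ contribute the factor $g$ in (4). For odd $k$, the further roots $\pm x_i$ contribute $\prod_i(1-t_i)$. Thus $s(T)=\sigma$, with $\nu=n$ for even $k$ and $\nu=n-1$ for odd $k$.

By Lemma 2, $s_j(T)\ne0$ for some $j\ge2a(b-a+1)$. Comparing with (7) gives $m>m_\circ$, a contradiction.

Now let $k=1$, and write $n=2w+2$, where $w\ge2$ is a power of two. By appending zero matrices we may assume $m=3w$. On $(\mathbb{RP}^{n-1})^3$, the functions $x^TM_rz$, $x^TM_rz'$ and $z^Tz'$ form a section of a sum of line bundles. Its top Stiefel–Whitney class in $\mathbb F_2[u,v,v']/(u^n,v^n,v'^n)$ is

$$(u+v)^m(u+v')^m(v+v')=(u^w+v^w)^3(u^w+v'^w)^3(v+v').$$

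The monomial $u^{2w}v^{2w+1}v'^{2w}$ is nonzero in this ring and has coefficient $9\equiv1$. So the section has a zero. At that zero, $xz^T+zx^T$ and $xz'^T+z'x^T$ are independent members of $\mathcal K\cap T_{\mathbb Rx}$. ∎

*Proof of Theorem 2:* By Lemma 3, every system satisfies (O1). For $k\ge2$ we have $2a(b-a+1)\le k(n-2k+3)/2\le m_\star-d$, so $m\le m_\star-2$. The last inequality also holds in the case $k=1$, where $m_\star=2n-1$. Theorem 1(c) completes the proof. ∎

### C. The exact threshold

A matrix with $k$ positive and $k$ negative eigenvalues can be written as $AA^T-BB^T$, where $[A\ B]$ has $2k$ independent columns. It then lies in $T_U$, where $U$ is the range of $A+B$. If $\mathcal K$ contains such a matrix and also a positive definite matrix, then $U$ is singular and strictly feasible. Lemma 1 applies, and (O1) holds.

Put $\ell=2k$ and $J=\operatorname{diag}(I_k,-I_k)$.

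*Proof of Theorem 3(a):* If $m\ge m_\star$, a generic kernel contains no nonzero matrix of rank at most $2k$ [6, Thm. 3.3(a)]. The system is then unobstructed, and Theorem 1(a) applies.

For $m=m_\star-1$, take a system with kernel

$$\{\operatorname{diag}(sJ+(\operatorname{tr}A)I_\ell,\ A):\ s\in\mathbb R,\ A\in\mathbb S_{n-\ell}\}.$$

This space has codimension $m_\star-1$. It contains a positive definite matrix, and it meets $\mathcal R$ transversally at $\operatorname{diag}(J,0)$. Hence the kernel of every nearby system contains a positive definite matrix and a matrix with $k$ eigenvalues of each sign. None of these systems has a complete family. Deleting specifications enlarges the kernel, which gives the same conclusion for smaller $m$. ∎

For part (b), we first find approximate kernel elements. Let $m=m_\star-1$ and $\eta=n^{-10}$. Let $p_0$ be the probability that a standard Gaussian vector in $\mathbb R^m$ has norm at most $\eta$. Integrating over an inscribed cube gives $p_0\ge n^{-12m}$.

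Let $Q$ be a uniformly random $n\times\ell$ matrix with orthonormal columns, independent of the system. Put $Z=QJQ^T/\sqrt\ell$, so that $\|Z\|_F=1$, and define

$$S=p_0^{-1}\,\mathbb P_Z\bigl(\|\mathcal F(Z)\|\le\eta\bigr).$$

This is a function of the Gaussian system, and $\mathbb ES=1$.

**Lemma 4:** If $c_0$ is small enough and $k\le c_0n/\log n$, then $\operatorname{Var}S\le Ck/n$.

*Proof:* We may assume $k\le n/128$. Let $(Q',Z')$ be an independent copy of $(Q,Z)$, and put

$$\rho=\langle Z,Z'\rangle=\ell^{-1}\sum_{i,j}J_{ii}J_{jj}(Q^TQ')_{ij}^2. \tag{8}$$

Given $Z$ and $Z'$, the joint density of $\mathcal F(Z)$ and $\mathcal F(Z')$ is at most $(2\pi)^{-m}(1-\rho^2)^{-m/2}$. The probability that both have norm at most $\eta$ is also at most $p_0$. Therefore

$$\mathbb ES^2\le e^{\eta^2}\,\mathbb ER,\qquad R=\min\{(1-\rho^2)^{-m/2},\ p_0^{-1}\}. \tag{9}$$

*Small overlaps.* Realize $Q'$ by the polar decomposition $G=Q'P$ of a standard Gaussian $n\times\ell$ matrix. The factor $P$ is independent of $Q'$, and its law is invariant under orthogonal conjugation. Hence the map $A\mapsto\mathbb E[PAP]$ acts as a scalar $\gamma$ on traceless symmetric matrices. Testing it on an off-diagonal matrix gives

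$$\gamma=\mathbb E[P_{11}P_{22}+P_{12}^2]\ge\mathbb E\,\sigma_{\min}(G)^2\ge n/2,$$

where we used $\mathbb E\,\sigma_{\min}(G)\ge\sqrt n-\sqrt\ell$ [16].

It follows that $\gamma\ell\rho=\mathbb E[\xi\mid Q,Q']$, where $\xi=\sum_{i,j}J_{ii}J_{jj}(Q^TG)_{ij}^2$. For $|s|\le1/4$, Jensen's inequality gives

$$\mathbb Ee^{s\gamma\ell\rho}\le\mathbb Ee^{s\xi}=(1-4s^2)^{-k^2}\le e^{8k^2s^2}.$$

Since $\gamma\ell\ge nk$, the choice $s=\pm\min\{nt/(16k),1/4\}$ yields

$$\mathbb P(|\rho|>t)\le2\exp\bigl(-\min\{n^2t^2/32,\ nkt/8\}\bigr).$$

For $|\rho|\le1/32$ we have $R\le e^{2nk\rho^2}$. Therefore

$$\begin{aligned}\mathbb E\bigl[(R-1)\mathbf 1_{|\rho|\le1/32}\bigr]&\le\int_0^{1/32}4nkt\,e^{2nkt^2}\,\mathbb P(|\rho|>t)\,dt\\&\le\int_0^\infty8nkt\bigl(e^{-n^2t^2/64}+e^{-nkt/16}\bigr)dt\le Ck/n.\end{aligned} \tag{10}$$

*Large overlaps.* Let $D=\det(I_\ell-Q'^TQQ^TQ')$. By (8) and the inequality of arithmetic and geometric means, $1-|\rho|\ge D^{1/\ell}$.

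The variable $D$ has Wilks' distribution: it is distributed as a product of independent $\mathrm{Beta}(\alpha_i,k)$ variables with $\alpha_i=(n-\ell-i+1)/2$, $1\le i\le\ell$ [17, Sec. 8.4]. Put $\beta=(n-2\ell-1)/2$. Then $\alpha_i-\beta\ge1$, so

$$\mathbb ED^{-\beta}=\prod_{i=1}^{\ell}\prod_{j=0}^{k-1}\frac{\alpha_i+j}{\alpha_i-\beta+j}\le n^{2k^2}.$$

Moreover, $m-2\ell\beta=6k^2+3k-1$ lies between $0$ and $9k^2$. Bound the minimum in (9) by the geometric mean that gives weight $2\ell\beta/m$ to its first term. For $|\rho|>1/32$ this gives

$$R\le(1-\rho^2)^{-\ell\beta}n^{108k^2}\le(32/33)^{\ell\beta}D^{-\beta}n^{108k^2}.$$

Thus, when $c_0$ is small enough,

$$\mathbb E\bigl[R\,\mathbf 1_{|\rho|>1/32}\bigr]\le(32/33)^{k(n-4k-1)}n^{110k^2}\le e^{-nk/100}. \tag{11}$$

Combining (9), (10) and (11) proves the lemma. ∎

*Proof of Theorem 3(b):* We show that for $m=m_\star-1$, with probability at least $1-Ck/n$, the kernel contains a positive definite matrix and a matrix with $k$ eigenvalues of each sign. The same then holds for smaller $m$. The two claims follow from Lemma 1 and Theorem 1(c).

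*A positive definite matrix.* Let $\Pi$ be the orthogonal projection of $\mathbb S_n$ onto $\mathcal K^\perp$, and put $\theta=\|\Pi I\|_F^2/n$. Then $\mathbb E\theta=m/\binom{n+1}2\le4k/n$. By rotational invariance,

$$\Pi I=\theta I+\sqrt{n\theta(1-\theta)}\;\Gamma,$$

where $\Gamma$ is independent of $\theta$ and uniform on the unit sphere of traceless symmetric matrices. The standard bound on the norm of a Gaussian matrix [16] gives $\mathbb E\|\Gamma\|^2\le C/n$. Hence $\mathbb E\|\Pi I\|^2\le Ck/n$. So $I-\Pi I\in\mathcal K$ is positive definite with probability at least $1-Ck/n$.

*A well-conditioned approximate solution.* For $Z=QJQ^T/\sqrt\ell$, choose an orthonormal basis in which $Z=\operatorname{diag}(J/\sqrt\ell,0)$. Let $E_Z$ be the space of symmetric matrices

$$H=\begin{bmatrix}H_1&H_2\\H_2^T&0\end{bmatrix}\quad\text{with}\quad\langle H,Z\rangle=0 .$$

It has dimension $m_\star-1=m$. For fixed $Z$, the restriction $\mathcal F_Z$ of $\mathcal F$ to $E_Z$ is a standard Gaussian $m\times m$ matrix, independent of $\mathcal F(Z)$. Such a matrix satisfies $\mathbb P(\sigma_{\min}\le t)\le Ct\sqrt m$ [18].

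Let $S'$ be the part of $S$ contributed by those $Z$ with $\sigma_{\min}(\mathcal F_Z)<n^{-2}$. Then $\mathbb ES'\le C/n$. Also $\mathbb E\|\mathcal F\|^2\le n^4$. By Lemma 4 and Markov's inequality, with probability at least $1-Ck/n$ we have $S>1/2>S'$ and $\|\mathcal F\|\le n^3$. On this event some $Z$ satisfies

$$\|\mathcal F(Z)\|\le n^{-10},\qquad\|\mathcal F_Z^{-1}\|\le n^2 .$$

*An exact solution.* For $H\in E_Z$ with $\|H\|_F\le n^{-7}$, put

$$\Phi(H)=\operatorname{diag}\bigl(0,\ H_2^T(J/\sqrt\ell+H_1)^{-1}H_2\bigr).$$

The matrix $Z+H+\Phi(H)$ is congruent to $\operatorname{diag}(J/\sqrt\ell+H_1,0)$, so it has $k$ eigenvalues of each sign. Also $\|\Phi(H)\|_F\le2\sqrt\ell\,n^{-14}\le n^{-13}$. The continuous map

$$H\mapsto-\mathcal F_Z^{-1}\mathcal F\bigl(Z+\Phi(H)\bigr)$$

therefore takes values of norm at most $2n^{-8}\le n^{-7}$. By Brouwer's theorem it has a fixed point $H$, and then $Z+H+\Phi(H)\in\mathcal K$. ∎

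### D. An open set of systems with complete families

*Proof of Theorem 4:* By Theorem 1(a), it suffices to find one unobstructed system. Put $p=n/2$ and $\kappa=\lfloor(n-k)(n-2k)/4\rfloor+1$. For a generic $\kappa$-dimensional subspace $\mathcal P\subset\mathbb R^{p\times p}$, take a system with kernel

$$\mathcal K=\left\{\begin{bmatrix}0&B\\B^T&0\end{bmatrix}:B\in\mathcal P\right\}.$$

Each displayed matrix has $\operatorname{rank}B$ eigenvalues of each sign.

The matrices $B$ of rank at most $\lfloor k/2\rfloor$ form a cone of codimension $(p-\lfloor k/2\rfloor)^2$. This integer exceeds $(n-k)(n-2k)/4$, so it is at least $\kappa$. A generic $\mathcal P$ meets the cone only at zero, and (O2) fails.

Suppose (O1) holds. Each matrix $W+tZ$ is PSD on $U^\perp$, so it has at most $k$ negative eigenvalues. Hence $\mathcal P$ contains a plane of matrices of rank at most $k$.

Bring this pencil to Kronecker canonical form [19, Ch. XII]. Cover each block by its rows or by its columns, whichever are fewer. The number of lines used is the largest rank in the pencil. Consequently there are subspaces $E_1,E_2\subset\mathbb R^p$, of codimensions $k_1,k_2$ with $k_1+k_2=k$, such that the plane lies in

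$$\{B:\ u^TBv=0\ \text{ for all }u\in E_1,\ v\in E_2\}.$$

This space has codimension $e=(p-k_1)(p-k_2)$. The subspaces $\mathcal P$ that meet it in dimension at least two form a set of codimension $2(e-\kappa+2)$, which is empty if $\kappa=1$. The pair $(E_1,E_2)$ depends on $f=k_1(p-k_1)+k_2(p-k_2)$ parameters. Since

$$2e-f=(2p-k)(p-k)\ge2\kappa-2,$$

we have $2(e-\kappa+2)>f$. So a generic $\mathcal P$ contains no such plane, and (O1) fails. ∎

## V. Examples

**Example 1 (the counts).** The first two rows of the table use sizes that appear in the experiments of [1].

| $(n,k)$ | Unknowns $d$ | Generic systems fail up to $m_\circ$ | Generic systems succeed from $m_\star$ | Count in [1] |
|---|---|---|---|---|
| $(20,2)$ | 39 | 55 | 74 | 77 |
| $(20,5)$ | 90 | 112 | 155 | 176 |
| $(100,40)$ | 3220 | 3658 | 4840 | 6401 |

For the last row, Theorems 3 and 4 show that at $m=4749$, success and failure each occur on a nonempty open set of systems.

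**Example 2 (genericity is needed).** Let $k=1$, and specify the $n$ diagonal entries. Given $X=xx^T$, choose $s\in\{\pm1\}^n$ with $s_ix_i\ge0$. Every feasible $X'$ satisfies $|X'_{ij}|\le|x_ix_j|$, so $s^TX's\le(\sum_i|x_i|)^2$, with equality only for $X'=X$. The objectives $-ss^T$ thus form a complete family. This is the familiar description of the vertices of the elliptope [20].

The system has singular points, namely the lines $\mathbb Rx$ with some $x_i=0$. None of them is strictly feasible, in agreement with Lemma 1. For $n=2^j+2$ with $j\ge2$, Theorem 2 shows that almost every perturbation of this system has no complete family.

## VI. Conclusions

For $n>2k$, finitely many SDPs with fixed linear objectives recover all rank-$k$ PSD matrices from a generic system exactly when $m\ge k(2n-2k+1)$. For Gaussian systems with $k=o(n/\log n)$, the transition takes place within one specification. For $k\ge2$ and $m\le m_\circ=(k+\lfloor k/2\rfloor)n-O(k^2)$, only a null set of systems can have a complete family.

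Two questions are not settled here. One is the least $m$ between $m_\circ$ and $m_\star$ at which an unobstructed system exists. The other is whether, for $k\ge2$, exceptional systems like that of Example 2 exist with $m\le m_\circ$. Our bounds concern programs of the form (2), and do not cover lifted programs or objectives that depend on $y$.

## References

[1] M. Ashraphijuo, R. Madani, and J. Lavaei, "Characterization of rank-constrained feasibility problems via a finite number of convex programs," in *IEEE Conference on Decision and Control*, 2016.

[2] M. Ashraphijuo, R. Madani, and J. Lavaei, "Inverse function theorem for polynomial equations using semidefinite programming," in *IEEE Conference on Decision and Control*, 2015, pp. 6589–6596.

[3] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Mathematical Programming*, vol. 193, 2022.

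[4] I. Molybog and J. Lavaei, "On sampling complexity of the semidefinite affine rank feasibility problem," in *AAAI Conference on Artificial Intelligence*, vol. 33, 2019, pp. 1568–1575.

[5] M. Wang, W. Xu, and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: From vectors to matrices," *IEEE Transactions on Signal Processing*, vol. 59, 2011.

[6] Z. Xu, "The minimal measurement number for low-rank matrices recovery," arXiv:1505.07204, 2015.

[7] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Communications in Mathematical Physics*, vol. 318, 2013.

[8] M. Kech, P. Vrana, and M. M. Wolf, "The role of topology in quantum tomography," *Journal of Physics A*, vol. 48, 2015.

[9] C. Vinzant, "A small frame and a certificate of its injectivity," in *Sampling Theory and Applications*, 2015.

[10] Z. Li, "Resolution of Vinzant's conjecture on phase retrieval injectivity," arXiv:2606.17922, 2026.

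[11] F. Ronga, "Le calcul de la classe de cohomologie entière duale à $\bar\Sigma^k$," in *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192. Springer, 1971.

[12] E. Subag, "Concentration for the zero set of large random polynomial systems," arXiv:2303.11924, 2023.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[15] R. Sadykov, "Elementary calculation of the cohomology rings of real Grassmann manifolds," *Pacific Journal of Mathematics*, vol. 289, 2017.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[17] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

[18] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 28, 2006.

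[19] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[20] M. Laurent and S. Poljak, "On a positive semidefinite relaxation of the cut polytope," *Linear Algebra and its Applications*, vol. 223–224, 1995.
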